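\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}

\title{The sharp one-sided Chebyshev inequality for long sums of iid random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $S_n$ be the sum of $n$ i.i.d.\ random variables with mean $0$ and variance $1$.
The largest possible value of $\prob{S_n\geq t}$ is determined for every $t>0$ and every $n\geq n_0$,
where $n_0$ is an absolute constant whose value is not computed.
All extremal distributions have two support points and are of one of two kinds: the sum reaches $t$ either when
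all terms take the upper value, or as soon as one of them does.
As a consequence, the sharp one-sided Chebyshev inequality for infinitely divisible distributions is obtained,
again at every threshold. The two kinds change places at $1.1072\ldots$ standard deviations; at one standard
deviation the bound is $1/e$.
The proof combines Lagrange conditions with exponential tilting. This bounds the tail probability of an extremal
distribution without solving the conditions.
\end{abstract}

\textbf{Keywords:} sums of iid random variables, Cantelli's inequality, extremal distributions,
Lagrange conditions, infinite divisibility.

\textbf{AMS Subject Classification:} 60E15, 60E07.

\section{An old problem}
\label{problem}
In 1955 Hoeffding and Shrikhande~\cite{hs} asked for the best bounds on the tail of a sum of i.i.d.\ random variables
of which only the range and some moments are known.
Meester~\cite{meester} studied a version from audit sampling, with range $[0,1]$ and given mean.
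He derived Lagrange conditions for every $n$ and solved them for $n=2$.
For larger $n$ they involve the distribution of $S_{n-1}$, and no way of listing their solutions is in sight.
This paper shows how such conditions can be used without being solved. It does so for the version with two moments:
\begin{quote}
Let $X_1,\ldots,X_n$ be i.i.d.\ with mean $0$ and variance $1$, let $S_n=X_1+\cdots+X_n$, and let $t>0$.
How large can $\prob{S_n\geq t}$ be, and for which distributions is it largest?
\end{quote}

There are two natural candidates. For $0<r<1$ let $\nu_r$ put mass $r$ at $\sqrt{(1-r)/r}$ and mass $1-r$ at
$-\sqrt{r/(1-r)}$. Define $s\in(0,1)$ and $\pi\in(0,1/n)$ by
\begin{equation}
\label{param}
t=n\sqrt{\frac{1-s}{s}}=\frac{1-n\pi}{\sqrt{\pi(1-\pi)}}.
\end{equation}
Under $\nu_s$ the sum reaches $t$ precisely when all terms take the upper value.
Under $\nu_\pi$ it does so precisely when at least one term does.

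\begin{theorem}
\label{main}
There is an absolute constant $n_0$ with the following property. If $n\geq n_0$ and $X_1,\ldots,X_n$ are i.i.d.\ with
mean $0$ and variance $1$, then for every $t>0$
\[
\prob{S_n\geq t}\leq\max\left\{s^n,\;1-(1-\pi)^n\right\}.
\]
Equality holds for $\nu_s$ when the first term is maximal, for $\nu_\pi$ when the second term is maximal, and for no other
distribution.
\end{theorem}

\begin{theorem}
\label{id}
Let $Z$ be infinitely divisible with mean $0$ and variance $1$. For $z>0$ let $\lambda\in(0,1)$ solve
$(1-\lambda)^2=z^2\lambda$. Then
\[
\prob{Z\geq z}\leq V(z):=\max\left\{e^{-z^2},\;1-e^{-\lambda}\right\},
\]
and for every $z$ some such $Z$ attains the bound.
\end{theorem}

The first term of $V$ is the larger one up to $z_0=1.1072\ldots$, and the second from there on.
The table compares $V$ with the bound for an arbitrary standardized random variable.
\begin{center}
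\begin{tabular}{lccccc}
$z$ & $0.5$ & $1$ & $z_0$ & $1.5$ & $2$\\ \hline
$1/(1+z^2)$ & $0.800$ & $0.500$ & $0.449$ & $0.308$ & $0.200$\\
$V(z)$ & $0.779$ & $0.368$ & $0.293$ & $0.221$ & $0.158$
\end{tabular}
\end{center}

The main difficulty is at $z_0$, where two very different distributions tie and everything between them has to be ruled out.
Section~\ref{lagrange} turns the Lagrange conditions into two explicit integral inequalities.
Section~\ref{limit} shows that, as $n\to\infty$, these leave only the two candidates, and
Section~\ref{finite} makes this conclusion exact for large $n$.
The passage to the limit uses compactness, so no value for $n_0$ is obtained and small $n$ are not covered
(see Section~\ref{open}).

\subsection{The case $n=1$}
Here $s=\pi=1/(1+t^2)$ and the two candidates coincide. The statement of Theorem~\ref{main} is then Cantelli's
inequality, together with its case of equality; see, for example, \cite[Theorem~2.1]{ikh}.

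\subsection{Earlier work}
For $n=2$ and $k$ moment conditions, Hoeffding and Shrikhande~\cite{hs} reduced the search to distributions with at most
$2k+2$ support points. Mattner~\cite{mattner} gave a general Lagrange multiplier method for such problems, on which
Meester's analysis is based. The two candidates above are the analogues of the end members $j=0$ and $j=n-1$ in
Meester's list of binary distributions. Tail bounds for independent sums with two given moments are also
studied by Li and Prokhorov~\cite{lp}.

The closest result concerns nonnegative i.i.d.\ variables of which only the mean $x\leq1/n$ is given.
Chi, Sun and Wang~\cite{csw} recently proved, for all $n$, that
\[
\sup\prob{S_n\geq1}=\max\{(nx)^n,\;1-(1-x)^n\},
\]
as had been conjectured by {\L}uczak, Mieczkowska and \v{S}ileikis~\cite{lms}. The counterpart for non-identical
distributions, Samuels' conjecture, was proved by Ling~\cite{ling}. These results do not take a variance into account and are
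not used below. The reduction by thinning in the next subsection is the one in~\cite{csw}.

One result from the literature is needed, in Section~\ref{finite}. It is Feige's inequality~\cite{feige}:
if $\xi_1,\ldots,\xi_n$ are independent and nonnegative with $\E\xi_i\leq1$, and $\epsilon>0$, then
\begin{equation}
\label{feige}
\prob{\sum\xi_i<\sum\E\xi_i+\epsilon}\geq\min\left\{\frac{\epsilon}{1+\epsilon},\frac1{13}\right\}.
\end{equation}

\subsection{Some reductions}
\label{reductions}
From now on $n\geq2$. By~(\ref{param}), $\pi$ is an increasing function of $s$. Write
\[
A_n(s)=s^n,\qquad B_n(s)=1-(1-\pi)^n,\qquad M_n=\max\{A_n,B_n\}.
\]
Since $1/s=1/(n^2\pi)+(n-1)^2/(n^2(1-\pi))$, one has $B_n(s)\sim s/n$ as $s\downarrow0$, and
\begin{equation}
\label{derivative}
B_n'(s)=\frac{n(1-\pi)^{n-1}}{u_1^2-u_0^2},\qquad\text{where}\quad
u_0=\frac{(n-1)s}{n(1-\pi)}<1,\quad u_1=\frac{s}{n\pi}.
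\end{equation}

\paragraph{One moment condition suffices.}
For i.i.d.\ $Y,Y_1,\ldots,Y_n$ with distribution $\mu$, put
\[
p(\mu)=\prob{Y_1+\cdots+Y_n\geq0},\qquad s(\mu)=\E(1+Y)^2.
\]
The choice $Y_i=\sqrt{s(1-s)}\,(X_i-t/n)$ gives $p(\mu)=\prob{S_n\geq t}$ and $s(\mu)=s$.
It maps $\nu_s$ to a distribution on $\{-1,0\}$, said to be of \emph{type~A}, and $\nu_\pi$ to one on
$\{u_0-1,u_1-1\}$, said to be of \emph{type~B}. Call $\mu$ \emph{extremal} if it maximizes
\[
\rho(\mu)=p(\mu)/M_n(s(\mu))
\]
over all distributions with $0<s(\mu)<1$. Both types have $\rho\leq1$, and the value $1$ occurs.
So Theorem~\ref{main} follows if extremal distributions exist and, for large $n$, are all of type A or~B.

\paragraph{Extremal distributions exist.}
Write $p=p(\mu)$, $s=s(\mu)$ and $m=\E(1+Y)<1$. Chebyshev's inequality gives
\begin{equation}
\label{cheb}
p\leq\frac{s-m^2}{n(1-m)^2}\leq\frac{s}{n(1-s)},
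\end{equation}
where the second step is equivalent to $(s-m)^2\geq0$.
If $\sup\rho=1$, the supremum is attained. Otherwise, by~(\ref{cheb}) and because $M_n(s)\to1$ as $s\uparrow1$,
a maximizing sequence keeps $s$ away from $0$ and~$1$. It is tight, $p$ is upper semicontinuous and $s$ is lower
semicontinuous, so any weak limit point is extremal.

\paragraph{Support and moments.}
Let $\mu$ be extremal. Replacing $Y$ by $\max\{Y,-1\}$, or by $\kappa Y$ with $\kappa>0$, does not lower $p$.
Hence it cannot lower $s$. This gives $Y\geq-1$ and $\E Y(1+Y)=0$, that is,
\begin{equation}
\label{moments}
\supp\mu\subset[-1,\infty),\qquad -\E Y=\E Y^2=1-s,\qquad \mathrm{Var}\,Y=s(1-s).
\end{equation}

\paragraph{One may assume $B_n(s)\geq A_n(s)$.}
Suppose $\mu$ is extremal and $A_n(s)>B_n(s)$. Choose $\kappa\in(0,1)$ with $A_n(\kappa s)=B_n(\kappa s)$ and put
$\mu'=\kappa\mu+(1-\kappa)\delta_{-1}$. Then $s(\mu')=\kappa s$ and $p(\mu')\geq\kappa^np$, so $\mu'$ is extremal as well.
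It has an atom at $-1$ and is therefore not of type~B. If it is of type~A, then so is~$\mu$.

\section{The Lagrange approach}
\label{lagrange}
Let $\mu$ be extremal, and define
\[
W=Y_2+\cdots+Y_n,\qquad T(y)=\prob{W+y\geq0}.
\]

\subsection{The Lagrange conditions}
The first lemma is the counterpart of Meester's conditions, with a parabola in place of a line.
Call $A_n$ or $B_n$ \emph{active} if it equals $M_n$ at $s$.

\begin{lemma}
\label{conditions}
There is a convex combination $c$ of the derivatives at $s$ of the active functions such that, with $b=\rho(\mu)c/n$,
\[
T(y)\leq p+b\left((1+y)^2-s\right)\quad\text{for all $y$, with equality on $\supp\mu$.}
\]
\end{lemma}
\textbf{Proof.}
Let $\mu'$ have a finite second moment. Differentiating $\rho((1-\epsilon)\mu+\epsilon\mu')$ at $\epsilon=0+$ shows that
\[
\int\left[n(T(y)-p)-\rho(\mu)F'(s)\left((1+y)^2-s\right)\right]\mu'(\md y)\leq0
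\]
for at least one active $F$. As $\mu'$ varies, the vectors of these integrals, indexed by the active $F$, form a convex
set that misses the open positive orthant. By separation, one fixed convex combination of the integrals is nonpositive for
all $\mu'$. Taking $\mu'=\delta_y$ gives the inequality.
Both sides have $\mu$-integral $p$, so equality holds $\mu$-a.e. The set where it holds is closed, because $T$ is upper
semicontinuous.~\qed

\medskip
As $T\leq1$, the support is bounded.

\subsection{Tilting}
The Lagrange conditions specify the distribution of $W$ only on a short interval. This is enough, because that interval is
where a single term can decide whether the sum reaches the threshold. The next proof uses this through the covariance form
of Russo's formula~\cite{russo}. Let $Y'$ be an independent copy of $Y$, let $L(\theta)=\E e^{\theta Y}$, and put
\[
D_n(\theta)=nL(\theta)^{-n-1}\,\E\left[(Y-Y')_+^2\,(2+Y+Y')\,e^{\theta Y'}\right].
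\]

\begin{lemma}
\label{tilt}
For every $\Theta>0$,
\[
p\leq e^{-n(1-s)\Theta}+b\int_{-\Theta}^0D_n(\theta)\,\md\theta
\qquad\text{and}\qquad
1-p\geq b\int_0^\Theta D_n(\theta)\,\md\theta.
\]
\end{lemma}
\textbf{Proof.}
Let $\mu_\theta(\md y)=e^{\theta y}\mu(\md y)/L(\theta)$ and $p_\theta=p(\mu_\theta)$.
The derivative of $p_\theta$ is $n$ times the covariance, under $\mu_\theta$, of $Y_1$ and the indicator of $W+Y_1\geq0$.
Writing the covariance with two independent copies of $Y_1$ and returning to $\mu$, one obtains
\[
\frac{\md p_\theta}{\md\theta}
=nL(\theta)^{-n-1}\,\E\left[(Y-Y')_+\,e^{\theta Y'}e^{\theta(W+Y)}\,;\;W+Y'<0\leq W+Y\right].
\]
On this event $e^{\theta(W+Y)}$ is at least $1$ for $\theta>0$ and at most $1$ for $\theta<0$.
Given $Y>Y'$, by Lemma~\ref{conditions} the event has probability
\[
T(Y)-T(Y')=b\,(Y-Y')(2+Y+Y').
\]
So the derivative is at least $bD_n(\theta)$ for $\theta>0$ and at most $bD_n(\theta)$ for $\theta<0$.
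Finally $p_\Theta\leq1$, and $p_{-\Theta}\leq L(-\Theta)^{-n}\leq e^{-n(1-s)\Theta}$ by Jensen's inequality
and~(\ref{moments}).~\qed

\subsection{Letting $n$ grow}
\label{grow}
For the rest of the proof, fix a sequence of extremal distributions with $n\to\infty$ and $B_n(s)\geq A_n(s)$.
It has to be shown that some of them are of type A or~B. Subsequences are taken freely, and the index $n$ is mostly
suppressed. In particular,
\[
n(1-s)/s\to v\in[0,\infty].
\]
The case $v=\infty$ is postponed to Section~\ref{finite}. Until then $v<\infty$.

\paragraph{The parameters.}
Define $\lambda\in(0,1]$ and $h$ by
\[
v=(1-\lambda)^2/\lambda,\qquad h=(1-\lambda)/\lambda,\qquad\text{so that}\quad v=\lambda h^2=(1-\lambda)h.
\]
Then $n\pi\to\lambda$, $A_n(s)\to e^{-v}$ and $B_n(s)\to1-e^{-\lambda}$.
The function $-\log(1-e^{-\lambda})-(1-\lambda)^2/\lambda$ is positive on $[0.6,1]$.
On $(0,0.6]$ it increases from $-\infty$, its derivative being at least $\lambda^{-2}-\lambda^{-1}-1$.
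So it has one zero, $\lambda_0=0.347394\ldots$, which corresponds to $v_0=z_0^2=1.22596\ldots$.
The assumption $B_n(s)\geq A_n(s)$ gives $v\geq v_0$. Hence $\lambda<0.35$ and $h>1.8$.

By~(\ref{derivative}),
\begin{equation}
\label{slopes}
A_n'(s)/n\to e^{-v},\qquad B_n'(s)/n\to\frac{e^{-\lambda}}{h(2+h)}.
\end{equation}
One may therefore assume that $b$ has a positive finite limit and that
\[
p/b\to I,\qquad(1-p)/b\to J.
\]
From $p\geq B_n(s)$ and the form of $b$ in Lemma~\ref{conditions},
\begin{equation}
\label{odds}
(e^\lambda-1)J\leq I\leq(e^\lambda-1)h(2+h),\quad\text{with equality on the right if $v>v_0$.}
\end{equation}
Indeed, $nB_n/B_n'$ tends to the right-hand side, which exceeds $(1-\lambda)(2+h)>2$, while $nA_n/A_n'\to1$.

\paragraph{The limit measure.}
By~(\ref{moments}), $y^2\mu(\md y)/(1-s)$ is a probability measure. Lemma~\ref{conditions} and $T\leq1$ keep all supports
in one compact interval, so these measures may be assumed to converge weakly to some $\omega$. Moreover,
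\begin{equation}
\label{support}
(1+x)^2\leq1+J\quad\text{for }x\in\supp\omega.
\end{equation}
With~(\ref{odds}) this gives $\supp\omega\subset[-1,h]$. Write $x^-=\max\{-x,0\}$ and define
\[
\psi_x(\theta)=\frac{e^{\theta x}-1-\theta x}{x^2}=\theta^2\int_0^1(1-u)e^{u\theta x}\,\md u,\qquad
G_x(\theta)=v\left(\theta-\psi_x(\theta)\right),
\]
\[
G(\theta)=\int G_x(\theta)\,\omega(\md x),\qquad \Phi(\theta)=\int(2+x)e^{-\theta x^-}\omega(\md x),
\]
\[
I(\omega)=v\int_{-\infty}^0\Phi e^{G}\,\md\theta,\qquad J(\omega)=v\int_0^\infty\Phi e^{G}\,\md\theta.
\]
As in the proof of Bennett's inequality~\cite{bennett}, the dependence of $\psi_x(\theta)$ on $x$ will be used:
it is convex, increasing for $\theta>0$, and decreasing for $\theta<0$.

\begin{lemma}
\label{passage}
$I\leq I(\omega)$ and $J\geq J(\omega)$.
\end{lemma}
\textbf{Proof.}
By Lemma~\ref{tilt} it suffices to show that $D_n\to v\Phi e^G$ boundedly on compact sets, and then to let $\Theta\to\infty$.
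From $L(\theta)=1-(1-s)\theta+\E[Y^2\psi_Y(\theta)]$ one gets $L^{-n-1}\to e^G$.
Put $\varphi(y,y')=(2+y+y')e^{\theta\min\{y,y'\}}$. By symmetry, the remaining factor of $D_n$ is
\[
\tfrac n2\,\E\left[(Y-Y')^2\varphi(Y,Y')\right]=n\,\E\left[Y^2\varphi(Y,Y')\right]-n\,\E\left[YY'\varphi(Y,Y')\right].
\]
Since $Y'\to0$ in probability, the first term tends to $v\int\varphi(x,0)\,\omega(\md x)=v\Phi(\theta)$.
On compact sets $|\varphi(y,y')-2|\leq C(|y|+|y'|)$. So the second term is at most
$2n(\E Y)^2+2Cn\,\E Y^2\,\E|Y|$ in absolute value, and this tends to~$0$.~\qed

\section{The limit problem}
\label{limit}
The two candidates correspond to point masses. One has
\[
G_h=h\theta-\lambda(e^{h\theta}-1),\qquad G_{-1}=v(1-e^{-\theta}),
\]
and direct integration gives
\begin{equation}
\label{pointmasses}
I(\delta_h)=(e^\lambda-1)h(2+h),\quad J(\delta_h)=h(2+h),\quad I(\delta_{-1})=1,\quad J(\delta_{-1})=e^v-1.
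\end{equation}
This section proves the following.

\begin{lemma}
\label{twolimits}
Either $\omega=\delta_h$, or $v=v_0$ and $\omega=\delta_{-1}$. In both cases $I=I(\omega)$ and $J=J(\omega)$.
\end{lemma}

The second statement follows from the first. In both cases $I(\omega)=(e^\lambda-1)J(\omega)$, so
(\ref{odds}) forces equality in Lemma~\ref{passage}.

\subsection{Upper bounds for $I(\omega)$}
Put
\[
\gamma=\int(1+x)\,\omega(\md x),\qquad w=\omega([-1,0)),\qquad a(x)=v\int_{-\infty}^0e^{G_x}\,\md\theta.
\]
The function $a$ is increasing and at most $1$, and $a(h)=(e^\lambda-1)h$.
Let $\E_-$ and $\E_+$ denote averages over $\theta$ with respect to the probability densities
$ve^{G_h}/a(h)$ on $(-\infty,0)$ and $ve^{G_h}/h$ on $(0,\infty)$.
The first density is $e^{-v|\theta|}$ times a decreasing function of $|\theta|$, so $\E_-|\theta|\leq1/v<1$.

\begin{lemma}
\label{upper}
One has
\begin{equation}
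\label{I1}
I(\omega)\leq1+\gamma\,a(\gamma-1),
\end{equation}
and if $\gamma\geq1$, also
\begin{equation}
\label{I2}
I(\omega)\leq a(h)\left(1+\gamma+w\,\E_-|\theta|\right)\left(\frac{a(0)}{a(h)}\right)^w.
\end{equation}
\end{lemma}
\textbf{Proof.}
All integrals in $\theta$ are over $(-\infty,0)$. Let $Q=v\int_{[-1,0)}\psi_x\,\omega(\md x)$.
For $0<y\leq1$ one has $(2-y)(e^{-\theta y}-1)\leq(e^{-\theta y}-1)/y=-\psi_{-y}'(\theta)$.
Since all $\psi_x'(\theta)$ are negative, it follows that
\[
v\Phi\leq v(1+\gamma)-Q'\leq v\gamma+G'.
\]
Now $\int G'e^G=1$, and $G\leq G_{\gamma-1}$ by Jensen's inequality. This proves~(\ref{I1}).

Next let $F=v\theta-(1-w)v\psi_h$, so that $G\leq F-Q$. Because $\int(F'-Q')e^{F-Q}=1$,
\[
I(\omega)\leq\int\left(v(1+\gamma)-Q'\right)e^{F-Q}=1+\int\left(v(1+\gamma)-F'\right)e^{F-Q}.
\]
The last integrand is positive, as $F'\leq v(1+1/h)<2v$. So $Q$ may be replaced by the smaller function $vw\theta^2/2$.
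Reading the equality backwards with this function in place of $Q$ gives
\[
I(\omega)\leq a(h)\,\E_-\left[(1+\gamma+w|\theta|)\,e^{w(G_0-G_h)}\right].
\]
The first factor increases with $|\theta|$ and the second decreases. Hence the average of the product is at most the
product of the averages. Finally, $\E_-e^{w(G_0-G_h)}\leq(a(0)/a(h))^w$ by Jensen's inequality.~\qed

\subsection{The case $v>v_0$}
Here $I=a(h)(2+h)>2$ by~(\ref{odds}). So (\ref{I1}) gives $\gamma>1$, and (\ref{I2}) applies.
Since $\gamma\leq1+(1-w)h$, it yields
\[
2+h\leq1+\gamma+w\leq2+h-w(h-1).
\]
Therefore $w=0$ and $\gamma=1+h$, which means that $\omega=\delta_h$.

\subsection{The case $v=v_0$}
Put $J_0=e^v-1=1/(e^\lambda-1)$. Lemma~\ref{passage} and (\ref{odds}) give
\begin{equation}
\label{chain}
J(\omega)\leq J\leq J_0\,I(\omega).
\end{equation}
It will be shown that this fails unless $\omega$ is $\delta_h$ or $\delta_{-1}$.

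\paragraph{Some constants.}
Rounded to the digits shown, $v=1.22597$, $h=1.8786$ and $J_0=2.4075$. Further,
\[
a(0)=\sqrt v\,e^{v/2}\int_{\sqrt v}^\infty e^{-u^2/2}\,\md u=0.6870,\qquad a(\tfrac12)=0.7139,\qquad
a(h)=h/J_0=0.7803.
\]
The middle value comes from the series $a(\frac12)=2v\sum_{j\geq0}(4v)^j/\prod_{i=0}^j(6v+i)$.
Let $\Sigma_i=\sum_{j\geq1}(-1)^{j-1}\lambda^j/(j^i\,j!)$ and $\ell=\Gamma'(1)-\log\lambda$, so that
$\Sigma_1=0.31941$, $\Sigma_2=0.33305$ and $\ell=0.48008$.
The substitution $u=e^{h\theta}$ and the usual series for exponential integrals give
\[
\E_-|\theta|=\frac{\Sigma_1}{h(1-e^{-\lambda})}=0.5794,\qquad \E_+\theta=\frac{e^\lambda(\ell+\Sigma_1)}{h}=0.6024,
\]
\[
\E_+(G_0-G_h)=1-\lambda e^\lambda\left(\ell+\Sigma_1+\tfrac12\ell^2+\tfrac12\zeta(2)-\Sigma_2\right)=0.3096.
\]
Inserting $a(0)$ and $a(\frac12)$ in (\ref{I1}) and using (\ref{chain}), one finds
\begin{equation}
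\label{Jupper}
J\leq J_0+1.66\,\gamma\quad\text{if }\gamma\leq1,\qquad\quad J\leq J_0+1.73\,\gamma\quad\text{if }\gamma\leq\tfrac32.
\end{equation}
By~(\ref{support}) this restricts the support of $\omega$ to $[-1,x^*]$, where $x^*$ is as follows.
\begin{center}
\begin{tabular}{lcccc}
range & $\gamma\leq\frac13$ & $\gamma\leq\frac12$ & $\gamma\leq1$ & $\gamma\leq\frac32$\\[.5ex] \hline
$x^*$ & $1$ & $1.1$ & $1.26$ & $1.5$
\end{tabular}
\end{center}

\paragraph{The range $\gamma\geq\frac32$.}
For $\theta>0$ one has $G\geq G_h+w(G_0-G_h)$. Jensen's inequality for $\E_+$, applied for each $x$, gives
\[
J(\omega)\geq h\,e^{0.309w}\int(2+x)e^{-0.61x^-}\omega(\md x).
\]
For $0\leq y\leq1$,
\[
(2-y)(1-e^{-0.61y})\leq\frac{0.61\,y(2-y)}{1+0.305\,y}\leq0.475,
\]
the last step being a quadratic inequality with negative discriminant. So the integral is at least $1+\gamma-0.475w$.
Combine this with (\ref{I2}), where $J_0a(h)=h$ and $a(0)/a(h)<e^{-0.125}$:
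\[
\frac{J_0I(\omega)}{J(\omega)}\leq\frac{1+\gamma+0.58w}{1+\gamma-0.475w}\,e^{-0.43w}
\leq\frac{2.5+0.5275w}{2.5-0.5275w}\,e^{-0.43w}.
\]
The logarithm of the last fraction is $2\artanh(0.211w)\leq2w\artanh(0.211)\leq0.429w$.
So (\ref{chain}) requires $w=0$. In that case $J_0I(\omega)\leq(1+\gamma)h$, whereas
$J(\omega)=(1+\gamma)v\int_0^\infty e^G\,\md\theta$ exceeds $(1+\gamma)h$ unless $\omega=\delta_h$.

\paragraph{The range $\frac12\leq\gamma\leq\frac32$.}
Let $\bar G$ be the average of $G$ over an interval $[0,\Theta]$. Jensen's inequality gives
\begin{equation}
\label{Jmiddle}
J(\omega)\geq v\Theta\,e^{\bar G}\,\Phi(\Theta/2).
\end{equation}
Both $\bar G$ and $\Phi(\Theta/2)$ have lower bounds that are linear in $\gamma$.

The average of $\psi_x$ over $[0,\Theta]$ is
\[
\frac{e^{\Theta x}-1-\Theta x-\Theta^2x^2/2}{\Theta x^3}.
\]
It is convex in $x$ and so lies below its chord over $[-1,x^*]$. Integrating the chord against $\omega$ bounds $\bar G$.

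The function $(2+x)e^{-\Theta x^-/2}$ is convex on $[-1,0]$ and linear on $[0,x^*]$. Its tangent at a point
$x_0\in(-1,0)$ therefore lies below it on $[-1,x^*]$ as soon as it does so at $x^*$.
Integrating the tangent against $\omega$ bounds $\Phi(\Theta/2)$.

The choices and the results are collected in the following table.
\begin{center}
\begin{tabular}{lcc}
 & $\frac12\leq\gamma\leq1$ & $1\leq\gamma\leq\frac32$\\[.5ex] \hline
$\Theta,\;x^*,\;x_0$ & $2,\;1.26,\;-\frac35$ & $1.5,\;1.5,\;-\frac23$\\
average of $\psi_x$ at $x=-1$ and $x^*$ & $0.43233,\;1.43308$ & $0.26791,\;0.73215$\\
lower bound for $\bar G$ & $0.695-0.543\gamma$ & $0.591-0.228\gamma$\\
tangent at $x^*$, compared with $2+x^*$ & $3.22<3.26$ & $3.44<3.5$\\
lower bound for $\Phi(\Theta/2)$ & $0.241+1.317\gamma$ & $0.404+1.213\gamma$\\
lower bound (\ref{Jmiddle}) at the end points & $3.36,\;4.44$ & $4.27,\;5.24$\\
upper bound (\ref{Jupper}) at the end points & $3.24,\;4.07$ & $4.14,\;5.01$
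\end{tabular}
\end{center}
In each column, the logarithm of the ratio of the lower to the upper bound is an affine function of $\gamma$ plus
$\log((\gamma+c_1)/(\gamma+c_2))$, with $0<c_1<1<c_2$. It is therefore concave.
It is positive at the end points, hence on the whole range. This contradicts $J(\omega)\leq J$.

\paragraph{The range $\gamma\leq\frac12$.}
Here $\omega$ is compared with $\delta_{-1}$. For $\theta>0$ write $q=e^{-\theta}$ and $H(\theta)=e^{vq}-1$, and define
\[
f_x(\theta)=(2+x)e^{-\theta x^-}-q-H(\theta)\left(\psi_x'(\theta)-\psi_{-1}'(\theta)\right).
\]
Since $\psi_{-1}'=1-q$ and $H'=-vq(1+H)$, one has $v\Phi+H'+G'H=v\int f_x\,\omega(\md x)$.
Multiplying by $e^G$ and integrating over $[0,\Theta]$ gives
\begin{equation}
\label{Jnear}
J(\omega)\geq J_0-H(\Theta)e^{G(\Theta)}+v\int_0^\Theta e^{G(\theta)}\int f_x(\theta)\,\omega(\md x)\,\md\theta.
\end{equation}
From $G\leq G_{-1}$ it follows that $H(\Theta)e^{G(\Theta)}\leq ve^{v-\Theta}$.
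If $\gamma\leq\frac13$, let $\Theta\to\infty$, so that this term disappears.
Otherwise take $\Theta=10\log2$, so that it is less than $0.005$.
In both cases $x\leq1.1$ and $e^{(x-1)_+\theta}\leq2$ for $x\in\supp\omega$ and $\theta\leq\Theta$.

It is claimed that for these $x$ and $\theta$, with $\epsilon=1+x$,
\begin{equation}
\label{fx}
f_x(\theta)\geq\epsilon\,q\,(1+\theta/4).
\end{equation}
To see this, note that
\[
H\leq\frac{vq}{1-vq/2}\leq\frac{vq}{1-q},\qquad
\psi_x'-\psi_{-1}'=\int_0^\theta e^{-u}(e^{\epsilon u}-1)\,\md u.
\]
Let $x\leq0$. One factor in the integral decreases and the other is increasing and convex, so the integral is at most
$(1-q)(e^{\epsilon\theta}-1)/2$. Hence
\[
f_x\geq q\left((1+\epsilon)e^{\epsilon\theta}-1-\tfrac v2(e^{\epsilon\theta}-1)\right)
\geq\epsilon\,q\left(1+(1-\tfrac v2)\theta\right),
\]
which implies~(\ref{fx}). Let $x>0$. Then $e^{\epsilon u}-1\leq\frac\epsilon2e^{(x-1)_+\theta}(e^{2u}-1)$ for $u\leq\theta$,
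so the integral is at most $\epsilon(1-q)^2/q$. As $v-1/2.1<\frac34$,
\[
f_x\geq\epsilon+(1-q)(1-v\epsilon)\geq\epsilon\left(q+\tfrac14(1-q)\right),
\]
and (\ref{fx}) follows from $1-q\geq q\theta$.

Now restrict the last integral in~(\ref{Jnear}) to $[0,2]$ and apply Jensen's inequality.
The bound for $\bar G$ in the first column of the table holds for all $\gamma\leq1$, so here $\bar G\geq0.423$.
The average of $\log(q(1+\theta/4))$ over $[0,2]$ is $3\log\frac32-2>-0.784$.
So the last term of~(\ref{Jnear}) is at least $2ve^{-0.361}\gamma\geq1.70\,\gamma$.
For either choice of $\Theta$ this gives $J(\omega)>J_0+1.66\,\gamma$ if $\gamma>0$, contrary to~(\ref{Jupper}).
Thus $\gamma=0$, that is, $\omega=\delta_{-1}$. The proof of Lemma~\ref{twolimits} is complete.~\qed

\section{The case of large $n$}
\label{finite}
Return to the sequence fixed in Section~\ref{grow}, now allowing $v=\infty$. Put $U=n(1-s)$.
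By Lemma~\ref{twolimits} there are three cases. In each of them a scale $\Delta$ and a count $k$ are defined:
\begin{center}
\begin{tabular}{llcc}
 & case & $\Delta$ & $k$\\ \hline
(a) & $v=v_0$, $\omega=\delta_{-1}$ & $1$ & $n$\\
(b) & $v<\infty$, $\omega=\delta_h$ & $h$ & $1$\\
(c) & $v=\infty$ & $U$ & $1$
\end{tabular}
\end{center}
The ratio $\Delta/U$ stays between positive constants. In case (c), $U\to\infty$ and $B_n(s)\sim n\pi\sim s/U$, while
$A_n(s)\leq(1+U/(2s))^{-2}$ is of smaller order. So (\ref{derivative}) and (\ref{cheb}) give, in that case,
\begin{equation}
\label{far}
p\sim s/U,\qquad b\sim B_n'(s)/n\sim U^{-2}.
\end{equation}

\subsection{The support consists of two clusters}
\begin{lemma}
\label{clusters}
Every point of $\supp\mu$ lies, uniformly, within $o(\Delta)$ of $\{-1,0\}$ in case (a), and of $\{0,\Delta\}$ in cases (b)
and (c).
\end{lemma}
\textbf{Proof.}
In cases (a) and (b), the expansion of $L$ in the proof of Lemma~\ref{passage} also holds for imaginary $\theta$.
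It shows that $W$ converges in distribution, to $W_\infty=-N_v$ in case (a) and to $W_\infty=h(N_\lambda-1)$ in case~(b).
Here $N_u$ is Poisson with mean~$u$.
Let $x\in[-1,h]$ be a limit of support points. Lemma~\ref{conditions} and the portmanteau theorem give
\[
\frac{I+2x+x^2}{I+J}\leq\prob{W_\infty+x\geq0},
\]
with $I$ and $J$ as in~(\ref{pointmasses}).

In case (a) this reads $(1+x)^2\leq e^v\prob{N_v\leq x}$. Since $h<2$ and $1+v<4$, only $x=-1$ and $x=0$ are possible.
In case (b) the right side is constant on $[0,h)$, and the left side increases strictly from the same value.
For $x<0$ the right side is at most $1-e^{-\lambda}-\lambda e^{-\lambda}$. The left side is at least
$1-e^{-\lambda}-\lambda^2e^{-\lambda}/(1-\lambda^2)$, which is larger. So $x=0$ or $x=h$.

In case (c), by Lemma~\ref{conditions} and (\ref{far}), any limit $x$ of points $y/U$ with $y\in\supp\mu$ lies in $[0,1]$,
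and $T(y)\to x^2$. The variance of $W$ is at most $sU$, so $W/U\to-1$ in probability.
If $x<1$ this gives $T(y)\to0$, and hence $x=0$.~\qed

\medskip
Let $r$ be the mass of the upper cluster and let $N$ count the $Y_i$ that fall in it. Let $m_0$ and $m_1$ be the conditional
means of the lower and the upper cluster. Write $\bar Y_i$ for the mean of the cluster containing $Y_i$, and put
\[
R=\sum_{i=1}^n(Y_i-\bar Y_i),\qquad \sigma^2=\E R^2,\qquad d=-km_1-(n-k)m_0.
\]
Thus $-d$ is the conditional mean of the sum given $N=k$.
Choose $\eta=o(\Delta)$, $\eta>0$, with $|Y_i-\bar Y_i|\leq\eta$.

\begin{lemma}
\label{sizes}
One has $\sigma^2=o(s\Delta)$ and $d=o(\Delta)$, and $\prob{N=k}\geq cs/\Delta$ for a constant $c>0$. Moreover,
\begin{equation}
\label{fourth}
\prob{R\geq\Delta/2}=o(1)\,\sigma^2/\Delta^2.
\end{equation}
\end{lemma}
\textbf{Proof.}
Since $\E R^4\leq3\sigma^4+\eta^2\sigma^2$, (\ref{fourth}) holds whenever $\sigma=o(\Delta)$.

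In cases (a) and (b), use the convergence of $ny^2\mu(\md y)$ to $v\omega$. The cluster near $0$ contributes $o(1)$ to $n\E Y^2$.
The other cluster has mass $O(1/n)$: in case (a), $n(1-r)\to v$, and in case (b), $nr\to v/h^2=\lambda$.
Hence $\sigma\to0$, and $\prob{N=k}$ has a positive limit.

In case (c), $\sigma^2\leq sU$, so (\ref{fourth}) holds. As $nm_0\leq-U$, it gives $p\leq nr+o(s/U)$.
By~(\ref{far}), $nr\geq(1-o(1))s/U$. Also $r\leq s/(1+m_1)\to0$. The variance decomposition
\[
sU=nr(1-r)(m_1-m_0)^2+\sigma^2
\]
now shows that $nr\sim s/U$ and $\sigma^2=o(sU)$. In particular $\prob{N=1}\sim s/U$.

Finally, $d=U+(nr-k)(m_1-m_0)$ with $m_1-m_0\sim\Delta$. Inserting the limits above, and $v=(1-\lambda)h$ in case (b),
gives $d=o(\Delta)$.~\qed

\subsection{Each cluster is a point}
The sum equals $(N-k)(m_1-m_0)-d+R$. If $N<k$, it can be nonnegative only when $R\geq\Delta/2$.
If $N=k$, it is negative when $R<d$. For $d>0$, apply (\ref{feige}) to $\xi_i=1+(Y_i-\bar Y_i)/\eta$, conditionally on
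the clusters of all terms. It shows that $R<d$ has conditional probability at least $d/(13(d+\eta))$.
Lemma~\ref{sizes} therefore gives
\begin{equation}
\label{gain}
\Delta^2\left(\prob{N\geq k}-p\right)\geq K\,s\,d_+-o(1)\,\sigma^2,\qquad\text{where }K\to\infty.
\end{equation}

Compare $\mu$ with the two-point distribution $\tilde\mu$ of $(1+\bar Y_1)\,n/(n-d)-1$.
The scaling makes $k$ upper and $n-k$ lower values add up to exactly~$0$. So
\[
p(\tilde\mu)=\prob{N\geq k},\qquad \tilde s:=s(\tilde\mu)=(s-\sigma^2/n)(1-d/n)^{-2}.
\]
Since $d/n\to0$,
\[
n(\tilde s-s)=(2+o(1))\,sd-(1+o(1))\,\sigma^2.
\]
In particular $\tilde s-s=o(s(1-s))$. So the estimates for the derivatives in (\ref{slopes}) and (\ref{far}) hold throughout
the interval between $s$ and $\tilde s$. There $M_n$ has slope of exact order $n/\Delta^2$.
As $\mu$ is extremal and $\rho(\mu)$ is bounded,
\begin{equation}
\label{cost}
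\Delta^2\left(\prob{N\geq k}-p\right)\leq\Delta^2\rho(\mu)\left(M_n(\tilde s)-M_n(s)\right)=\kappa\,n(\tilde s-s),
\end{equation}
where $\kappa$ stays between positive constants. Together, (\ref{gain}) and (\ref{cost}) yield
\[
s\left(Kd_+-(2+o(1))\kappa d\right)+(\kappa-o(1))\,\sigma^2\leq0.
\]
For large $n$ both terms are nonnegative, so $d=0$ and $\sigma=0$.

\medskip
\textbf{Proof of Theorem~\ref{main}.}
For large $n$ in the sequence, $\mu$ has just been shown to have two support points.
By~(\ref{moments}) it is the image of $\nu_r$ under the map in Section~\ref{reductions}.
The equation $d=0$ says that $t=(k-nr)/\sqrt{r(1-r)}$. By~(\ref{param}) this gives $r=s$ if $k=n$, and $r=\pi$ if $k=1$.
So $\mu$ is of type A or~B.

Since the sequence was arbitrary, only finitely many $n$ admit an extremal distribution with $B_n(s)\geq A_n(s)$ that is of
neither type. The reductions of Section~\ref{reductions} complete the proof.~\qed

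\medskip
\textbf{Proof of Theorem~\ref{id}.}
For each $n$, $Z$ is distributed as $S_n/\sqrt n$ for some i.i.d.\ terms with mean $0$ and variance $1$.
Apply Theorem~\ref{main} with $t=z\sqrt n$ and let $n\to\infty$. Then $s^n\to e^{-z^2}$ and $n\pi\to\lambda$.
The two terms of $V(z)$ are attained by $(z^2-N_{z^2})/z$ and by $(N_\lambda-\lambda)/\sqrt\lambda$.~\qed

\section{Two consequences and a conjecture}
\label{open}
\paragraph{A confidence bound for the mean.}
Consider $n\geq n_0$ i.i.d.\ observations with mean $m$, sample mean $\bar X$, and standard deviation at most $\tau$.
For $0<\alpha<1$, choose $t$ so that the bound in Theorem~\ref{main} equals $\alpha$.
Then $m<\bar X+\tau t/n$ with probability at least $1-\alpha$, and no smaller $t$ has this property.
As $n\to\infty$, $t/\sqrt n$ tends to $\sqrt{\log(1/\alpha)}$ if $\alpha\geq V(z_0)$.
If $\alpha\leq V(z_0)$, it tends to $(1-\lambda)/\sqrt\lambda$, with $\lambda=-\log(1-\alpha)$.

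\paragraph{Terms with different distributions.}
Let $Z_1,Z_2,\ldots$ be sums of independent centered terms, each sum having variance $1$, and suppose that the largest
variance of a term tends to $0$. Every weak limit point is infinitely divisible, with mean $0$ and variance at most~$1$.
Since $V$ is decreasing, Theorem~\ref{id} gives $\limsup_j\prob{Z_j\geq z}\leq V(z)$ for all $z>0$.

\paragraph{Small $n$.}
Lemmas \ref{conditions} and \ref{tilt} hold for every $n\geq2$. Large $n$ was needed only to analyze their consequences,
and the statement of Theorem~\ref{main} is also true for $n=1$. This suggests the following, which is not proved here.

\begin{conjecture}
Theorem~\ref{main} holds with $n_0=1$.
\end{conjecture}

\end{document}
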